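# Local Minimizers and a Spin Glass Transition in Second-Order Least Squares Estimation for the Normal Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The second-order least squares (SLS) estimator is the global minimizer of a non-convex quartic, while the convergence theorem for the alternate updating (AU) method of Wang, Kong and Wang concerns stationary points. We ask how many stationary points there are and what singles out the estimator among them. We treat linear regression with $p=o(n)$ centered Gaussian predictors, normal errors, and optimal weights estimated by ordinary least squares. A transition occurs at $p\sim n/(2\log n)$. Below it, with high probability, there is one stationary point and the AU method finds it from every initial point. In the critical window there are exactly $3^N$ stationary points and $2^N$ local minimizers, where $N$ is asymptotically Poisson. When $p$ exceeds the threshold by a constant factor or more, there are $2^{(1+o(1))\lambda}$ local minimizers, counted at a resolution exponentially small in $n/p$, where $\lambda=nP(\chi_1^2>n/p-1)$. Their centered objective values are, to leading order, the energies of a weighted Sherrington–Kirkpatrick spin glass, and the SLS estimator is an asymptotic ground state.

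**Key words:** *second-order least squares estimation, local minimizers, alternate updating method, phase transition, spin glass*

**Mathematics Subject Classification:** *62J05, 90C26, 60B20, 82B44*

## 1 Introduction

Ordinary least squares (OLS) fits the conditional mean of a response. The SLS estimation of Wang and Leblanc [17] fits the first two conditional moments together. With optimal weights and a fixed number of predictors, it improves on OLS for skewed errors and is asymptotically equivalent to OLS for symmetric ones. Its semiparametric efficiency was shown by Kim and Ma [7]. It thus seems that nothing is lost by using SLS when the errors happen to be normal.

However, the estimator has to be computed from a non-convex problem. Wang, Kong and Wang [18] designed the AU method for this problem and proved that its accumulation points are stationary. Kil, Martsynyuk and Wang [6] recently observed that the Hessian is nearly singular in some samples, even with normal errors, and proposed a regularized Newton method. These works keep the dimension fixed and do not count the stationary points.

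There is a general theory of non-convex empirical risks. Mei, Bai and Montanari [11] showed that, under regularity conditions, the population landscape is inherited when $n\ge Cp\log p$ for a large constant $C$. Liu, Wang and Wu [8] showed that local convexity fails in phase retrieval when $n=o(p\log p)$. For $n$ proportional to $p$, the Kac–Rice formula bounds the expected number of local minimizers up to factors $e^{o(n)}$ (see [1], [10], [12]). All the counts below are $e^{o(n)}$, so that scale does not detect them. Moreover, the SLS weights depend on the whole sample, and the objective is not a sum of independent losses.

In this paper, we describe the SLS landscape for Gaussian predictors and normal errors when $p=o(n)$. First, we reduce the problem to one variable for each large OLS residual. An observation whose squared standardized residual exceeds about $n/p-1$ produces a double well, since its fitted value can move either up or down. Second, we count the stationary points exactly when $\limsup p\log n/n<5/8$. This range contains the transition: if

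$$n/p=2\log n-\log\log n-\log\pi+1+2t+o(1),\tag{1.1}$$

then the probability of a unique stationary point tends to $\exp(-e^{-t})$. Third, when $\liminf p\log n/n>1/2$, we show that the wells interact through a Hamiltonian of the type introduced by Sherrington and Kirkpatrick (SK) [14]. To our knowledge, these are the first such results for SLS estimation.

Section 2 states the problem and locates its stationary points. Section 3 gives the reduction, and Section 4 the main theorems. Section 5 applies them to the AU method, and Section 6 concludes.

## 2 The Two-Stage SLS Problem

Let $y_i=\mathbf x_i^T\beta_{\rm true}+\varepsilon_i$, $i=1,\dots,n$, and $X=[\mathbf x_1,\dots,\mathbf x_n]^T$. The following assumption holds throughout.

**Assumption 1.** The $\mathbf x_i$ are i.i.d. centered Gaussian vectors in $\mathbb R^p$ with nonsingular covariance. The $\varepsilon_i$ are i.i.d. $N(0,\sigma_{\rm true}^2)$, $\sigma_{\rm true}>0$, and independent of $X$. Moreover, $p/n\to0$.

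We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and a bar for the average of coordinates. "W.h.p." means with probability tending to one.

Let $\hat y_i$ be the OLS fitted values. Put $\mu_j=n^{-1}\sum_i(y_i-\hat y_i)^j$ and $s^2=\mu_2$. The SLS estimator solves

$$\min_{\gamma=(\beta,\sigma^2)\in\mathbb R^p\times\mathbb R_+}Q_n(\gamma)=\sum_{i=1}^n\rho_i^TW_i\rho_i,\qquad \rho_i=\big(y_i-\mathbf x_i^T\beta,\ y_i^2-(\mathbf x_i^T\beta)^2-\sigma^2\big)^T,\tag{2.1}$$

where $W_i$ is the optimal weight of [17] (see [18, Lemma 5.1]) evaluated at the OLS fit:

$$W_i^{-1}=\begin{pmatrix}1&0\\2\hat y_i&1\end{pmatrix}\begin{pmatrix}s^2&\mu_3\\ \mu_3&\mu_4-s^4\end{pmatrix}\begin{pmatrix}1&2\hat y_i\\0&1\end{pmatrix}.$$

A stationary point is a point satisfying the usual first-order condition [18, Definition 3.1]. Set

$$z=(y-\hat y)/s,\quad d=(X\beta-\hat y)/s,\quad \kappa=\mu_3/s^3,\quad\tau^2=\mu_4/s^4-1-\kappa^2,$$

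$$r_i=z_i^2-\kappa z_i-1+\kappa\bar z,\quad q_i=d_i^2-\kappa d_i,\quad c=\sigma^2/s^2-1+\kappa\bar z.$$

The variable $d$ ranges over the column space $D$ of $X$. We have $z\perp D$ and $\bar r=0$. The factorization of $W_i^{-1}$ gives

$$Q_n=|z-d|^2+\tau^{-2}|r-q-c\mathbf 1|^2=n+|d|^2+\tau^{-2}|r-q-c\mathbf 1|^2.\tag{2.2}$$

**Lemma 2.1.** *On an extension of the probability space there are independent $Z\in\mathbb R^n$ and $G\in\mathbb R^{n\times(p+1)}$, with i.i.d. $N(0,1)$ entries, such that $z=\sqrt n Z/|Z|$ and $D=\{Gu:z^TGu=0\}$.*

*Proof.* The orthogonal group acts transitively on pairs consisting of a vector of length $\sqrt n$ and a $p$-dimensional subspace orthogonal to it. Both constructions give an invariant law on such pairs, and this law is unique. □

Define

$$L=n/p,\qquad\lambda=nP(\chi^2_1>L-1),\qquad\eta^2=(\lambda+1)/n,\qquad\omega=\eta^2+n^{-1/2}.$$

We assume $L\le3\log n$. Smaller dimensions are treated at the end of the proof of Theorem 4.1. For large $n$ we have $e^{-L}\le\eta^2\le e^{-L/4}$.

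We write $Y=\tilde O(Y')$ if, for some constant $C$, w.h.p. $|Y|\le L^CY'$ uniformly in all free variables. Thus $\tilde O(\eta^\delta)=o_P(1)$ for each $\delta>0$. Also $n^{-1/2}(\log n)^C=\tilde O(\omega)$. This is clear if $L\ge\frac12\log n$, and otherwise $\eta^2\ge n^{-1/3}$.

Let $M=\log L$, and split the observations by

$$S=\{i:Z_i^2>L-M\},\qquad B=\{1,\dots,n\}\setminus S,\qquad m=|S|.$$

With $G_j^T$ the $j$th row of $G$, put

$$w_i=2-Z_i^2,\qquad A=\sum_{j\in B}w_jG_jG_j^T,\qquad[d,d']=\sum_{j\in B}w_jd_jd'_j.$$

The quantities $\kappa$, $\bar z$, $\tau^2-2$ and $|Z|^2/n-1$ are $O_P(n^{-1/2})$. Markov's inequality gives

$$\sum_{i\in S}(1+Z_i^4)=\tilde O(n\eta^2).\tag{2.3}$$

We use the standard bounds on singular values of Gaussian matrices [16]. In particular, w.h.p. $\|G\|\le2\sqrt n$ and $\max_j|G_j|^2\le2p$. For a standard Gaussian matrix $\Gamma$ with $j$ rows and a fixed symmetric $F$, the Hanson–Wright inequality and a net argument [16] give

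$$\|\Gamma F\Gamma^T-(\operatorname{tr}F)\mathrm{Id}\|\le C\big(\sqrt{j+t}\,\|F\|_F+(j+t)\|F\|\big)\tag{2.4}$$

with probability at least $1-2e^{-t}$.

**Lemma 2.2.** *The following statements hold.*

*(i) W.h.p. $A\succeq\frac12Mp\,\mathrm{Id}$, and $[d,d]\ge|d|^2/L$ for all $d\in D$.*

*(ii) $\theta:=1/\operatorname{tr}A^{-1}=L-3+o_P(1)$.*

*(iii) $\|nA^{-1}-\mathrm{Id}\|_F^2=o_P(p)$.*

*Proof.* (i) We use Gordon's comparison theorem [5] in the min–max form of [15]. For compact index sets, continuous $\psi$, and independent standard Gaussian $\Gamma,g,g'$, it gives

$$P\Big(\min_{u,x}\max_v\{v^T\Gamma u+\psi(u,x,v)\}<t\Big)\le2P\Big(\min_{u,x}\max_v\{|u|g^Tv+|v|g'^Tu+\psi(u,x,v)\}\le t\Big).$$

The variable $x$ only enlarges the index set of the minimum.

Condition on $Z$. Take $\Gamma=G_B$, $|u|=1$, $|x|\le2\sqrt n$, $|v|\le k$ and $\psi=[x,x]-v^Tx$. When $\|G\|\le 2\sqrt n$, the first min–max is at most $\lambda_{\min}(A)$. The second is the minimum of $[x,x]+k(|x-g|-|g'|)_+$. As $k\to\infty$, it increases to a limit that is at least $\min\{[x,x]:|x-g|\le|g'|\}$.

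Put $L'=L-M$, so that $L'+w_j\ge2$ on $B$. Adding $L'(|x-g|^2-|g'|^2)$ and minimizing freely, we bound the last minimum below by

$$\sum_{j\in B}g_j^2w_j-\sum_{j\in B}\frac{g_j^2w_j^2}{L'+w_j}-L'|g'|^2.$$

The first sum is at least $n-O_P(\sqrt n)$, because $w_i<0$ on $S$. The second has expectation $O(n/L)$, as one sees by separating the event $w_j<-L'/2$. Finally, $L'|g'|^2=n-Mp+o_P(p)$. Thus the bound is at least $Mp-O_P(p)$, which proves the first claim. The second follows from $|Gu|^2\le4n|u|^2$.

(ii) We use a leave-one-out argument, as in [4]. Put $\mu=\operatorname{tr}A^{-1}$ and $A_j=A-w_jG_jG_j^T$. Since $w_j\le2$, w.h.p. $A_j\succeq p\,\mathrm{Id}$ for all $j\in B$. Then $|\operatorname{tr}A_j^{-1}-\mu|\le1/p$, and (2.4) gives

$$u_j:=w_jG_j^TA_j^{-1}G_j=w_j(\mu+\tilde O(\omega)).$$

The formulas for a rank-one update yield

$$0<\frac{\det A_j}{\det A}=\frac1{1+u_j}=1-w_jG_j^TA^{-1}G_j\le1+2|w_j|,\qquad p+1=\sum_{j\in B}\frac{u_j}{1+u_j}.$$

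W.h.p. some $j\in B$ has $w_j\le-L/4$, so $1+u_j>0$ forces $\mu\le5/L$. Now use $u/(1+u)=u-u^2+u^3/(1+u)$, together with $n^{-1}\sum_Bw_j=1+\tilde O(\omega)$ and $n^{-1}\sum_Bw_j^2=3+\tilde O(\omega)$. We obtain $1/L=\mu-3\mu^2+O_P(L^{-3})$, which implies (ii).

(iii) The eigenvalues $t_j$ of $nA^{-1}$ lie in $(0,2L/M]$. By (ii) and $\operatorname{tr}A/n=p(1+\tilde O(\omega))$,

$$\sum_j(t_j-1)^2/t_j=n\mu+\operatorname{tr}A/n-2(p+1)=O_P(p/L).$$

Hence $\sum_j(t_j-1)^2=O_P(p/M)$. □

Next, we eliminate the variance parameter. Put $\nu=\kappa/2$, $\ell_i=\nu r_i+\nu^3$ and $Q^0=n+|r|^2/\tau^2$. Expanding (2.2) gives

$$Q_n=Q^0+4\tau^{-2}f(d)+n\tau^{-2}(c+\bar q)^2,\tag{2.5}$$

where

$$f(d)=\sum_{i=1}^n\Big(\frac{w_id_i^2}2+\frac{(d_i-\nu)^4-\nu^4}4\Big)+\ell^Td+e(d),$$

$$e(d)=\frac12\sum_{i=1}^n\Big(\frac{\tau^2}2-r_i-\nu^2-w_i\Big)d_i^2-\frac{n\bar q^2}4.$$

Let $R=L^{C_0}\sqrt n\,\eta$, with $C_0$ a large constant. From now on, the term $n\bar q^2$ in $e$ is multiplied by a fixed smooth function of $|d|/R$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Identity (2.5) remains true for $|d|\le R$. Since $n\bar q^2=(|d|^2-\kappa\mathbf 1^Td)^2/n$, we have

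$$|\ell|=\tilde O(1),\qquad e(0)=0,\qquad\nabla e(0)=0,\qquad\sup_d\|\nabla^2e(d)\|=\tilde O(\omega).\tag{2.6}$$

**Lemma 2.3.** *If $C_0$ is large, then w.h.p. $|d|<R$ at all stationary points of (2.1), at all critical points of $f$ on $D$, and on $\{d\in D:f(d)\le1\}$. The stationary points of (2.1) have $\sigma^2>0$ and correspond bijectively to the critical points of $f$ on $D$. This correspondence preserves local and global minimality, nondegeneracy and the index of the Hessian.*

*Proof.* At a stationary point put $v=q+c\mathbf 1$. Either $\bar v=0$, or $\bar v>0$ and $c<0$. Hence $v^Tq\ge|v|^2$. Differentiating (2.2) in the direction $d$ gives

$$\tau^2|d|^2-2\sum_ir_id_i^2+\kappa r^Td+2v^Tq+\kappa v^Td=0.$$

Since $\tau^2-2r_i=2w_i+\tilde O(\omega)$, Lemma 2.2(i) implies

$$|d|^2/L+|v|^2\le2\sum_{i\in S}|w_i|d_i^2+\tilde O(1)|d|.$$

As $c\ge-2$, we have $d_i^2\le2q_i+\kappa^2\le2v_i+5$. By (2.3), the first term on the right is at most $|v|^2+\tilde O(n\eta^2)$. Thus $|d|^2=\tilde O(n\eta^2)$.

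For real $t$ we have $t(t-\nu)^3\ge t^4/2-C\nu^4$ and $(t-\nu)^4\ge t^4/2-C\nu^4$. Therefore both $f(d)$ and $d^T\nabla f(d)$ are at least

$$|d|^2/(4L)-|\ell||d|-\tfrac12\sum_{i\in S}w_i^2-1.$$

This gives the same bound in the other two cases. The powers of $L$ in these bounds do not depend on $C_0$. Finally, $\bar q=\tilde O(\eta^2)$ for $|d|<R$, so the choice $c=-\bar q$ has $\sigma^2>0$. The remaining claims follow from (2.5). □

## 3 Reduction to the Large Residuals

In this section, we minimize out the coordinates in $B$. Let $D_0=\{d\in D:d_S=0\}$. For $t\in\mathbb R^S$, let $\Lambda t$ minimize $[d,d]$ over $\{d\in D:d_S=t\}$. Then $[\Lambda t,b]=0$ for $b\in D_0$. Put

$$E=G_SA^{-1}G_S^T-\theta^{-1}\mathrm{Id}.$$

**Lemma 3.1.** *W.h.p. $\Lambda$ is a well-defined linear map, and the following hold uniformly in $t$ and $U\subseteq B$.*

*(i) $\|\Lambda\|=\tilde O(1)$, $\|E\|=\tilde O(\eta)$, and $[\Lambda t,\Lambda t]=\theta|t|^2-\theta^2t^TEt+\tilde O(\eta^2|t|^2)$.*

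*(ii) $|(\Lambda t)_U|^2=\tilde O(\eta^2+|U|/n)|t|^2$ and $\ell^T\Lambda t=\tilde O(\eta|t|)$.*

*(iii) If $|U|\le n\eta^{1/2}$ and $v\in\mathbb R^U$, then some $b\in D_0$ has $b_U=v$ and $|b|=\tilde O(|v|)$.*

*Proof.* (i) Let $g_0=G_B^Tz_B/|z_B|$, a standard Gaussian vector. The constraints on $d=Gu$ are $G_Su=t$ and $g_0^Tu=t_0$, where $t_0=-z_S^Tt/|z_B|=\tilde O(\eta|t|)$. Let $F$ be $G_S$ with the extra first row $g_0^T$, and put $K=FA^{-1}F^T$ and $\hat t=(t_0,t)$. Then

$$\Lambda t=GA^{-1}F^TK^{-1}\hat t,\qquad[\Lambda t,\Lambda t]=\hat t^TK^{-1}\hat t.$$

Given $(Z,G_B)$, the matrix $G_S$ is standard Gaussian. Hence $\|E\|=\tilde O(\eta)$ by (2.4), and $|G_SA^{-1}g_0|=\tilde O(\eta)$. Also $K_{00}=g_0^TA^{-1}g_0\ge1/(16L)$, since $A\preceq8n\,\mathrm{Id}$. So $K$ is within $\tilde O(\eta)$ of $\operatorname{diag}(K_{00},\theta^{-1}\mathrm{Id})$. A first-order expansion of $K^{-1}$ proves (i), since every term containing $t_0$ is $\tilde O(\eta^2|t|^2)$.

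(ii) By the same expansion, the first coordinate of $K^{-1}\hat t$ is $\tilde O(\eta|t|)$. Thus $(\Lambda t)_B$ is within $\tilde O(\eta|t|)$ of $G_BA^{-1}G_S^Tt'$, where $|t'|=\tilde O(|t|)$. The matrix $G_UA^{-1}$ has rank at most $|U|$ and norm at most $2\sqrt n/p$. Conditionally on $(Z,G_B)$,

$$\|G_UA^{-1}G_S^T\|\le(2\sqrt n/p)\big(\sqrt{|U|}+\sqrt m+k\big)$$

except with probability $e^{-k^2/2}$. The choice $k^2=2L+4|U|\log(en/|U|)$ allows a union bound over $U$, and $k^2=\tilde O(|U|+n\eta^2)$. This proves the first claim.

For the second, $|\ell_S|=\tilde O(\eta)$ by (2.3). Moreover, $G_SA^{-1}G_B^T\ell_B$ has $m$ conditionally centered Gaussian coordinates of variance $\tilde O(1/n)$.

(iii) Let $V=S\cup U$. Given $Z$, the matrix $G_V$ with the extra row $z_{V^c}^TG_{V^c}/|z_{V^c}|$ is standard Gaussian and has $o(p)$ rows. Its least singular value is at least $\sqrt p/2$ except with probability $e^{-p/C}$. There are $e^{o(p)}$ choices of $U$, so this holds for all of them. Also $|z_V|^2\le(|V|\sum_iz_i^4)^{1/2}=o(n)$. We can therefore solve $G_Su=0$, $G_Uu=v$, $z^TGu=0$ with $|u|\le C|v|/\sqrt p$. Take $b=Gu$. □

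By Lemma 2.2(i) and (2.6), $f$ is strongly convex along $D_0$. For $x\in\mathbb R^S$, let $d(x)$ be its minimizer over $\{d\in D:d_S=x+\nu\mathbf 1\}$, and set $\Phi(x)=f(d(x))$. The function $\Phi$ is smooth and coercive, and its Hessian is a Schur complement of that of $f$. So the correspondence in Lemma 2.3 extends to $\Phi$. Its critical points and the set $\{\Phi\le1\}$ lie in $|x|\le2R$.

For $i\in S$ define

$$\alpha_i=Z_i^2-2-\theta,\qquad a_i=\sqrt{\max(\alpha_i,0)},\qquad V_i(t)=t^4/4-\alpha_it^2/2.$$

By (2.3), we may take $C_0$ so large that $\sum_S|\alpha_i|\le R^2/4$.

**Theorem 3.2.** *W.h.p. $\Phi(0)\le1$, and on the ball $|x|\le3R$ the map $d(x)$ is $\tilde O(1)$-Lipschitz and*

$$\Phi(x)=\Phi(0)+\sum_{i\in S}V_i(x_i)-\frac{\theta^2}2x^TEx+\Omega(x).$$

*Here $\Omega(0)=0$, $|\nabla\Omega(0)|=\tilde O(\eta)$ and $\|\nabla^2\Omega(x)\|=\tilde O(\zeta)$, where $\zeta=\eta^{3/2}+n^{-1/2}$.*

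*Proof.* Write $t=x+\nu\mathbf 1$. Then

$$\Phi(x)=\sum_{i\in S}\Big(\frac{w_it_i^2}2+\frac{x_i^4}4\Big)+\frac12[\Lambda t,\Lambda t]-\frac{n\nu^4}4+\Psi(x),$$

where, with $d=\Lambda t+b$,

$$\Psi(x)=\min_{b\in D_0}\Big\{\frac12[b,b]+\frac14\sum_{j\in B}(d_j-\nu)^4+\ell^Td+e(d)\Big\}.$$

Since $w_i+\theta=-\alpha_i$, Lemma 3.1(i) shows that the terms other than $\Psi$ have the required form. Indeed, the shift by $\nu\mathbf 1$ adds only a constant and a linear term of norm $\tilde O(\eta)$. It remains to bound the derivatives of $\Psi$.

Let $b(x)$ be the minimizer. Lemmas 2.2(i) and 3.1 and (2.6) give

$$|b(x)|^2=\tilde O\big(1+\Psi(x)_++\omega|t|^2\big).\tag{3.1}$$

At $x=0$ we have $|\Lambda t|=\tilde O(\eta)$. Testing $b=0$ shows that $\Phi(0)\le1$ and $\Psi(0)\le1$. Hence $|d(0)-\nu\mathbf 1|=\tilde O(1)$. For a unit vector $v$, Lemma 3.1(ii) with $|U|=1$ now gives

$$v^T\nabla\Psi(0)=\sum_{j\in B}(d_j-\nu)^3(\Lambda v)_j+(\ell+\nabla e(d))^T\Lambda v=\tilde O(\eta).$$

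At a general $x$, with $d=d(x)$,

$$v^T\nabla^2\Psi(x)v=\min_{b\in D_0}\Big\{[b,b]+3\sum_{j\in B}(d_j-\nu)^2(\Lambda v+b)_j^2+(\Lambda v+b)^T\nabla^2e(d)(\Lambda v+b)\Big\}.\tag{3.2}$$

The expression in braces is at least $|b|^2/(2L)-\tilde O(\omega)$. We claim that, for $\zeta\le\epsilon\le2\eta$ and $|x|\le3R$,

$$|b(x)|^2=\tilde O(n\epsilon^2)\quad\Longrightarrow\quad\|\nabla^2\Psi(x)\|=\tilde O(\epsilon).\tag{3.3}$$

To see this, let $U=\{j\in B:(d_j-\nu)^2>\epsilon\}$. Since $\nu^2=o(\epsilon)$, Lemma 3.1(ii) gives

$$\epsilon|U|/4\le|d_U|^2\le2|b(x)|^2+\tilde O(n\eta^4+\eta^2|U|).$$

As $\eta^2\le\eta^{1/2}\epsilon$, it follows that $|U|=\tilde O(n\epsilon)$. By Lemma 3.1(ii) and (iii), some $b\in D_0$ has $b_U=-(\Lambda v)_U$ and $|b|^2=\tilde O(\epsilon)$. Insert this $b$ in (3.2). In the middle sum the terms with $j\in U$ vanish, and the others total at most $3\epsilon|\Lambda v+b|^2$. Since $[b,b]\le2|b|^2$, (3.3) follows.

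We apply (3.3) twice. First take $\epsilon=2\eta$. The hypothesis holds at $x=0$. By (3.1) and Taylor's formula, it also holds at $x$ whenever $\|\nabla^2\Psi\|\le1$ on the segment $[0,x]$. In that case $\|\nabla^2\Psi(x)\|=\tilde O(\eta)<1/2$. By continuity, $\|\nabla^2\Psi\|=\tilde O(\eta)$ on the whole ball.

Now (3.1) improves to $|b(x)|^2=\tilde O(1+n\eta^3+n\omega\eta^2)=\tilde O(n\zeta^2)$. Taking $\epsilon=\zeta$ gives the stated Hessian bound.

Finally, the derivative of $d(x)$ in the direction $v$ is $\Lambda v+b$, where $b$ attains the minimum in (3.2). The lower bound after (3.2) shows that this vector has norm $\tilde O(1)$. □

In particular, $\Pi(x)=\Phi(x)-\Phi(0)-\sum_SV_i(x_i)$ satisfies

$$\|\nabla^2\Pi\|=\tilde O(\eta),\qquad|\nabla\Pi|=\tilde O(\sqrt n\,\eta^2),\qquad|\Pi|=\tilde O(n\eta^3)\qquad\text{on }|x|\le3R.\tag{3.4}$$

## 4 Stationary Points and Local Minimizers

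The potential $V_i$ has two wells exactly when $i$ belongs to

$$I=\{i\in S:\alpha_i>0\},\qquad N=|I|.$$

By Lemma 2.2(ii), w.h.p. $I=\{i:z_i^2>T\}$ for a random level $T=n/p-1+o_P(1)$, and $a_i^2=(1+o_P(1))(z_i^2-T)$ on $I$.

For some deterministic $\delta_n\to0$, w.h.p. $N$ lies between the two binomial counts $\#\{i:Z_i^2>L-1\pm\delta_n\}$. Both have mean $(1+o(1))\lambda$. Therefore

$$N\xrightarrow{d}\mathrm{Poisson}(\lambda_\infty)\ \text{ if }\lambda\to\lambda_\infty<\infty,\qquad N/\lambda\xrightarrow{P}1\ \text{ if }\lambda\to\infty.\tag{4.1}$$

Given $(S,Z_B,G)$, the number $\theta$ is fixed, and the $Z_i^2$, $i\in S$, are independent with density at most one. So for each deterministic $\epsilon=\epsilon_n>0$,

$$\#\{i\in S:|\alpha_i|\le\epsilon\}=\tilde O(\epsilon\lambda).\tag{4.2}$$

The first theorem continues the critical points of the uncoupled wells, as is done for networks of bistable units in [9].

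**Theorem 4.1.** *Suppose that Assumption 1 holds and $\limsup p\log n/n<5/8$. Set $N=0$ if $n/p>3\log n$. Then (4.1) holds, and w.h.p. problem (2.1) has exactly $3^N$ stationary points. All are nondegenerate, and $\binom Nj2^{N-j}$ of them have index $j$. In particular, there are exactly $2^N$ local minimizers. Under (1.1), the probability of a unique stationary point tends to $\exp(-e^{-t})$.*

*Proof.* First let $L\le3\log n$. The hypothesis gives $\lambda\le n^{1/5-\delta}$ for some $\delta>0$. By (4.2), w.h.p. $\alpha_*:=\min_S|\alpha_i|\ge L^{-C}/(\lambda+1)$. Thus (3.4) implies

$$|\nabla\Pi|=\tilde O\big((\lambda+1)/\sqrt n\big)=o(\alpha_*^{3/2}),\qquad\|\nabla^2\Pi\|=o(\alpha_*).$$

The derivative $V_i'$ has three zeros if $i\in I$ and one otherwise. Surround each zero by the interval of radius $|\alpha_i|^{1/2}/10$. On each interval $V_i''$ has constant sign and $|V_i''|\ge|\alpha_i|/2$. Outside the interiors of these intervals, $|V_i'|\ge|\alpha_i|^{3/2}/20$. Hence every critical point of $\Phi$ lies in one of the $3^N$ product boxes.

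On a box, consider the map with coordinates $\operatorname{sign}(V_i'')\,\partial_i\Phi$. Its $i$th coordinate has opposite signs on the two $i$th faces, so it has a zero by the Poincaré–Miranda theorem. Its Jacobian has positive definite symmetric part, so the zero is unique. At this zero $\nabla^2\Phi$ has the same inertia as $\operatorname{diag}(V_i'')$. The index is therefore the number of $i\in I$ whose interval is centered at zero. This proves the counts.

If $L>3\log n$, enlarge $D$ to a uniformly distributed subspace of $z^\perp$ of dimension $p^*=\lceil n/(3\log n)\rceil$. Use the notation of Section 2 for $p^*$. Then $S$ is empty w.h.p. The inequality $[d,d]\ge|d|^2p^*/n$ restricts to $D$, and the proof of Lemma 2.3 uses nothing else about $D$. Moreover, $f$ is strongly convex on $D$. So there is one stationary point, in agreement with $\lambda\to0$.

Finally, $P(\chi_1^2>u)\sim(2/(\pi u))^{1/2}e^{-u/2}$ shows that (1.1) implies $\lambda\to e^{-t}$. □

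For larger $p$, the interactions may destroy shallow wells, and a different argument is needed. For a point $\gamma$, let

$$\xi(\gamma)=(\operatorname{sign}d_i)_{i\in I},$$

with $\operatorname{sign}0=1$. This vector records which fitted values lie above their OLS values. Let $\mathcal N_k$ be the largest size of a set of local minimizers any two of which satisfy $n^{-1/2}|d-d'|\ge e^{-kn/p}$.

**Theorem 4.2.** *Suppose that Assumption 1 holds and $\liminf p\log n/n>1/2$. There are variables $J_{ij}$, $i<j$ in $I$, which are i.i.d. $N(0,1)$ given $(I,(a_i)_{i\in I})$, such that the following statements hold for*

$$H(\xi)=\sum_{i<j}J_{ij}a_ia_j\xi_i\xi_j,\qquad\xi\in\{-1,1\}^I.$$

*(i) There is a random number $Q_*$ such that, uniformly over all local minimizers $\gamma$ of (2.1),*

$$\sum_{i\in I}(|d_i|-a_i)^2=o_P(N),\qquad Q_n(\gamma)=Q_*-\frac{2n}{p^{3/2}}\Big(H(\xi(\gamma))+o_P(N^{3/2})\Big).$$

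*(ii) Uniformly over $\xi\in\{-1,1\}^I$, there is a local minimizer $\gamma$ such that $\xi(\gamma)$ differs from $\xi$ in $o_P(N)$ coordinates.*

*(iii) For each fixed $k\ge1$, $\log_2\mathcal N_k=(1+o_P(1))\lambda$.*

*(iv) There is a universal constant $P_*\in(0,\infty)$ such that both $N^{-3/2}\max H$ and $N^{-3/2}H(\xi(\gamma_{\rm SLS}))$ tend to $P_*$ in probability. The highest and lowest values of $Q_n$ at local minimizers differ by $(4P_*+o_P(1))\,n(\lambda/p)^{3/2}$.*

*Proof.* Here $\lambda\ge n^\delta$ for some $\delta>0$. So $N\sim n\eta^2$, $m=\tilde O(N)$, and $N$ exceeds every power of $L$. Given $(I,\theta)$, the $a_i^2$, $i\in I$, are independent overshoots of a $\chi_1^2$ variable over the level $\theta+2$. Their law converges, with all moments, to the exponential law with mean two. Write $\xi a\in\mathbb R^S$ for the vector equal to $\xi_ia_i$ on $I$ and zero elsewhere.

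(i) Let $x$ be a local minimizer of $\Phi$, and put $\varphi_i=|V_i'(x_i)|$. The first- and second-order conditions and (3.4) give $\sum_i\varphi_i^2=\tilde O(N\eta^2)$ and $V_i''(x_i)\ge-\epsilon$, where $\epsilon=\tilde O(\eta)$. We claim that

$$\big||x_i|-a_i\big|\le\varphi_i^{1/3}+2\epsilon^{1/2},\qquad0\le V_i(x_i)-V_i(a_i)\le\varphi_i^{4/3}+4\epsilon^2.$$

There are three cases.

- If $\alpha_i\le0$, then $\varphi_i\ge|x_i|^3$ and $V_i(x_i)\le|x_i|\varphi_i$.
- If $\alpha_i>0$ and $|x_i|\ge a_i/2$, then $\varphi_i=|x_i||x_i^2-a_i^2|\ge||x_i|-a_i|^3$. Also $V_i(x_i)-V_i(a_i)=(x_i^2-a_i^2)^2/4\le\varphi_i||x_i|-a_i|$.
- If $|x_i|<a_i/2$, then $V_i''(x_i)<-a_i^2/4$, so $a_i^2\le4\epsilon$.

The claim follows. By Hölder's inequality,

$$\sum_{i\in S}(|x_i|-a_i)^2=\tilde O(N\eta^{2/3}),\qquad\sum_{i\in S}\big(V_i(x_i)-V_i(a_i)\big)=\tilde O(N\eta^{4/3}).\tag{4.3}$$

Since $|d_S-x|=\tilde O(\eta)$, this proves the first assertion. It also gives $|x-\xi a|=\tilde O(\sqrt N\eta^{1/3})$ for $\xi=\xi(\gamma)$. Theorem 3.2 now yields

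$$\Phi(x)=\Phi(0)-\frac14\sum_{i\in I}a_i^4-\frac{\theta^2}2(\xi a)^TE(\xi a)+\tilde O\big(N\eta^{4/3}+\sqrt N\eta\big).\tag{4.4}$$

The error is $o_P(N\eta)$, and hence $o_P(np^{-3/2}N^{3/2})$.

It remains to identify the block $E_{II}$. The set $I$ is determined by $(Z,G_B)$, so $G_I$ is conditionally standard Gaussian. Apply (2.4) with $F=nA^{-1}-\mathrm{Id}$ and $t=N$. By Lemma 2.2, $\|F\|_F=o_P(\sqrt p)$ and $\|F\|\le L$. Therefore

$$\big\|nE_{II}-\big(G_IG_I^T-(p+1)\mathrm{Id}\big)\big\|=o_P(\sqrt{Np}).$$

Bartlett's decomposition writes $G_IG_I^T=YY^T$, where $Y$ is lower triangular with independent entries. The entries below the diagonal are $N(0,1)$, and $Y_{ii}^2\sim\chi^2_{p+2-i}$. Let $Y_0$ be the strictly lower triangular part, and put $J=Y_0+Y_0^T$. Then $\|Y_0\|=O_P(\sqrt N)$, and

$$\max_i|Y_{ii}-\sqrt p|=O_P\big(\sqrt{\log N}+N/\sqrt p\big)=o_P(\sqrt N).$$

Consequently,

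$$\|np^{-1/2}E_{II}-J\|=o_P(\sqrt N),\qquad\|J\|=O_P(\sqrt N).$$

Insert this in (4.4), and use (2.5), $\theta/L\to1$, $\tau^2\to2$ and $|a|^2=O_P(N)$. This proves (i).

(ii) We use a penalized minimization in the manner of Ekeland [3]. Let $I'=\{i:\alpha_i\ge\eta^{1/4}\}$. By (4.2), $|I\setminus I'|=\tilde O(N\eta^{1/4})$. For $\xi\in\{-1,1\}^{I'}$, let $\phi(\xi)$ be the minimum of $\Phi$ over

$$O_\xi=\{x:\xi_ix_i\ge0\text{ for }i\in I'\}.$$

Since $0\in O_\xi$ and $\Phi(0)\le1$, all minimizers lie in $|x|\le2R$. Each $O_\xi$ contains a global minimizer of $\sum_iV_i$. So by (3.4), any two values of $\phi$ differ by $\tilde O(N\eta)$.

Fix $\xi$, and choose $\xi'$ to minimize

$$\phi(\xi')+\tfrac18\eta^{1/2}\operatorname{dist}(\xi,\xi'),$$

where dist is the Hamming distance. Then $\operatorname{dist}(\xi,\xi')=\tilde O(N\eta^{1/2})$.

Let $x$ be any minimizer of $\Phi$ over $O_{\xi'}$, and suppose that $x_i=0$ for some $i\in I'$. Let $x^\pm$ be obtained by replacing $x_i$ by $\pm a_i$. By (3.4),

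$$\tfrac12\big(\Phi(x^+)+\Phi(x^-)\big)\le\Phi(x)-a_i^4/4+\tilde O(\eta)a_i^2<\Phi(x)-\eta^{1/2}/8.$$

The lower of these two points lies either in $O_{\xi'}$ or in a neighboring orthant. The first case contradicts the choice of $x$, and the second contradicts the choice of $\xi'$. Hence $x$ is interior to $O_{\xi'}$ and is a local minimizer of $\Phi$.

On $I'$, the second-order condition gives $|x_i|\ge a_i/2>|\nu|$. So $\operatorname{sign}d_i=\xi_i'$ there, and (ii) follows.

(iii) A greedy choice gives $2^{(1-o(1))N}$ vectors in $\{-1,1\}^{I'}$ at mutual distance at least $N/L$. The local minimizers constructed from any two of them in (ii) have opposite signs in at least $N/(2L)$ coordinates of $I'$. Hence $|d-d'|^2\ge N\eta^{1/4}/(2L)\ge ne^{-2L}$. This proves the lower bound.

For the upper bound, let $x$ be a local minimizer. By (4.2) and (4.3), the indices with $|\alpha_i|<\eta^{1/4}$ or $||x_i|-a_i|>\eta^{1/8}/10$ are contained in a set $U\subseteq S$ of size $u=\lceil N\eta^{1/5}\rceil$. For each such $U$, partition the ball of radius $2R$ in $\mathbb R^U$ into $e^{O(Lu)}$ cells of diameter at most $\sqrt n\,e^{-(k+1)L}$. Label $x$ by its signs on $I$, the set $U$, and the cell containing $x_U$. There are at most $2^Ne^{O(Lu)}=2^{(1+o(1))N}$ labels.

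Suppose that $x$ and $x'$ have the same label. For $i\notin U$ we have $V_i''\ge\eta^{1/4}$ between $x_i$ and $x_i'$. Stationarity gives

$$\eta^{1/4}|(x-x')_{S\setminus U}|\le|\nabla\Pi(x)-\nabla\Pi(x')|=\tilde O(\eta)|x-x'|.$$

Thus $|x-x'|\le2|(x-x')_U|$. The Lipschitz bound in Theorem 3.2 then gives $|d-d'|<\sqrt n\,e^{-kL}$. So $\mathcal N_k$ is at most the number of labels.

(iv) Suppose first that the $a_i$ take finitely many values $a^{(1)},\dots,a^{(l)}$ in fixed limiting proportions. Up to normalization and a term independent of $\xi$, $H$ is then the multi-species SK Hamiltonian of [2], with variance matrix $((a^{(i)}a^{(j)})^2)_{i,j\le l}$. This matrix is nonnegative definite. Under that condition, the expected free energy per spin converges at every temperature, and its limit is given by a Parisi formula [13, Theorem 1].

At inverse temperature $b$, the maximum per spin differs from the free energy per spin divided by $b$ by at most $(\log2)/b$. Hence the expectation of $N^{-3/2}\max H$ converges. Gaussian concentration gives convergence in probability.

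For any vectors $v,v'$,

$$|v^TJv-v'^TJv'|\le\|J\|\,|v-v'|\,(|v|+|v'|).\tag{4.5}$$

The empirical law of our $a_i$ converges, with second moments, to the Rayleigh law. Approximate this law by finitely supported ones and use (4.5). It follows that $N^{-3/2}\max H$ converges to a finite universal constant $P_*$.

Choosing the signs successively to maximize each new contribution gives conditional expected energy $\sqrt{2/\pi}\sum_ja_j(\sum_{i<j}a_i^2)^{1/2}$. This is of order $N^{3/2}$, so $P_*>0$.

By (4.5) and $\sum_ia_i^4=O_P(N)$, changing $o(N)$ signs changes $H$ by $o_P(N^{3/2})$, uniformly. The remaining assertions follow from (i), (ii), (4.1) and the fact that $-H$ has the same law as $H$. □

For example, if $p\sim c_0n/\log n$ with $c_0>1/2$, then $\lambda=n^{1-1/(2c_0)+o(1)}$. The number of local minimizers then exceeds every power of $n$.

## 5 Alternate Updating Method

The AU method [18, Algorithm 1] splits $Q_n=h(\beta)+g(\beta,\sigma^2)$, where $h$ is a convex quadratic. One iteration sets

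$$\beta_{k+1}=\beta_k-(\nabla^2h+L_k\mathrm{Id})^{-1}\nabla_\beta Q_n(\gamma_k),\qquad\sigma_{k+1}^2=\arg\min_{\sigma^2\ge0}Q_n(\beta_{k+1},\sigma^2).$$

A line search chooses $L_k\ge L_{\min}>0$ so that $Q_n$ decreases sufficiently.

**Theorem 5.1.** *Suppose that Assumption 1 holds.*

*(i) If $\lambda\to0$, then w.h.p. the AU method converges to the SLS estimator from every initial point. This applies in particular if $\limsup p\log n/n<1/2$.*

*(ii) If $\liminf p\log n/n>1/2$, then w.h.p. each $\xi\in\{-1,1\}^I$ has a nonempty open set of initial points from which*

$$\lim_{k\to\infty}Q_n(\gamma_k)=Q_*-2np^{-3/2}\big(H(\xi)+o_P(N^{3/2})\big),$$

*uniformly in $\xi$. In particular, from some open set the method misses the minimum by $(4P_*+o_P(1))\,n(\lambda/p)^{3/2}$.*

*Proof.* (i) By [18, Theorem 4.2], the iterates are bounded and all their accumulation points are stationary. Theorem 4.1 leaves only one such point.

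(ii) Apply the construction in the proof of Theorem 4.2(ii) to the restriction of $\xi$ to $I'$, obtaining $\xi'$. Consider the open set

$$\mathcal O=\{\gamma:|d|<R,\ \sigma^2>0,\ \xi_i'(d_i-\nu)>0\text{ for }i\in I'\}.$$

By that proof and (2.5), the minimizers of $Q_n$ over $\mathcal O$ form a nonempty compact set $\mathcal M$. Their common value $Q_{\mathcal M}$ has the stated expansion, by Theorem 4.2(i) and (4.5). Choose $\delta>0$ so that the closed $2\delta$-neighborhood of $\mathcal M$ lies in $\mathcal O$.

We have $|\beta_{k+1}-\beta_k|\le|\nabla_\beta Q_n(\gamma_k)|/L_{\min}$, and $\sigma^2_{k+1}$ is a continuous function of $\beta_{k+1}$. Thus the step length tends to zero uniformly as $\gamma_k$ approaches $\mathcal M$. For small $\epsilon>0$, the open set

$$\{\gamma:\operatorname{dist}(\gamma,\mathcal M)<2\delta,\ Q_n(\gamma)<Q_{\mathcal M}+\epsilon\}$$

lies within Euclidean distance $\delta$ of $\mathcal M$, and every step from it is shorter than $\delta$. Since $Q_n$ does not increase, the iterates never leave this set. Their limiting value lies in $[Q_{\mathcal M},Q_{\mathcal M}+\epsilon)$, and $\epsilon$ can be taken arbitrarily small. The last assertion follows by letting $\xi$ minimize $H$. □

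## 6 Conclusions

For Gaussian predictors and normal errors, stationarity identifies the two-stage SLS estimator up to $p\sim n/(2\log n)$ and no further. Beyond this dimension, the estimator selects a sign for each large residual, and the selection is an asymptotic ground state of a weighted SK model.

The effect on average prediction is small. By Lemma 2.3, all stationary points have $|d|^2=o_P(p)$ in the range of Theorem 4.2. The effect on individual fitted values is not small. At most observations in $I$, local minimizers with opposite signs give fitted values about $2sa_i$ apart, whereas the OLS standard error is about $s\sqrt{p/n}$.

We have not determined which local minimizer the AU method reaches from the OLS initial point above the threshold, and we make no claim of computational hardness. The analysis also uses $\kappa=O_P(n^{-1/2})$ and the rotation invariance in Lemma 2.1, so skewed errors would require a different argument.
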